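# The Price of Time Slots: Delay of Q-CSMA versus Idealized CSMA with Fixed Activation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-CSMA replaces the Poisson clocks of idealized CSMA by time slots, in each of which a random decision schedule of links updates in parallel. The stationary distribution is unchanged. We ask what happens to the delay when every link makes decisions equally often in the two systems. We show that the slowdown of the schedule chain is bounded by a normalized covariance of the decision schedule, on every conflict graph and with no mixing assumption. For Q-CSMA with window size $W\ge2$, interference degree $\chi$ and maximum degree $\Delta$, the slowdown factor satisfies $\kappa=O(\min\{W\chi,\Delta\})$, and the order $\Delta$ is attained. We then compare the queues, for arbitrary fixed activation probabilities and Bernoulli arrivals. The mean queue length of the slotted system is at most $O(\kappa/\epsilon)$ times one plus that of the idealized system at $1+\epsilon$ times the load, whenever $\epsilon\le1$ and that load is stable. The converse also holds. With no change of load, the heavy-traffic constants agree within a factor $\max\{2,\kappa\}$.

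## I. Introduction

CSMA scheduling is studied in two models. In the *idealized* model [1], [2], time is continuous and links update one at a time. In the Q-CSMA algorithm of Ni, Tan and Srikant [3], time is slotted. A control phase, in which collisions may occur, selects a *decision schedule*, and all links in it update together. It is proved in [3] that the stationary distribution does not depend on the law of the decision schedule, so the only cost in throughput is the length of the control phase.

The delay does depend on this law. We ask which features of the law matter, and how far the delay can be from that of the idealized protocol which Q-CSMA implements.

Earlier analyses of parallel updates mostly assume weak interaction. Jiang et al. [4] used path coupling to obtain queues of size $O(\log n)$ on $n$-link graphs of bounded degree with fugacities below $1/(\Delta-1)$; see also [5]. The closely related LubyGlauber sampler was analyzed in [6] under Dobrushin's condition. Block factorization [7], recently made degree-free in [8], allows any law of the update set, but needs bounded marginals and spectral independence of the stationary distribution under all pinnings. These hypotheses can fail near the boundary of the capacity region, where the delay can be very large [9].

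Some comparisons need no such hypothesis. Lee [10] proved that resampling a uniformly random set of $k$ sites is $\Omega(k)$ times faster than resampling one, but a uniform set need not be a feasible schedule. For deterministic sweeps, the detectability lemma [11] loses a factor of order $\Delta^2$ in the spectral gap, and the bounds of [12], [13] lose powers of the number of sites.

A comparison of chains also does not by itself compare mean queue lengths. Indeed, speeding up a Markov environment can increase the mean workload [14]. For CSMA, Peskun ordering has been used to compare the asymptotic variance of the service under different update rules [15].

We prove an operator inequality between the slotted and idealized chains whose only hypothesis concerns the decision schedule. The hypothesis is a form of spectral independence [16], imposed on the update set instead of the stationary distribution. We verify it for the link-based control phases of [3]. We then pass from the chains to the mean queue lengths through an obstacle problem. To our knowledge, this is the first delay comparison between the two models that is uniform in the network size and the activation probabilities. These probabilities are fixed in time throughout; queue-dependent probabilities are not treated.

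Section II describes the model. Section III compares the chains, and Section IV bounds the slowdown of Q-CSMA. Section V compares the queues. Section VI gives an application and a lower bound, and Section VII concludes.

## II. Network Model

Let $E$ be a finite set of links with symmetric conflict sets $\mathcal C(i)$, and let $\Delta=\max_i|\mathcal C(i)|\ge1$. A schedule $x\subseteq E$ is *feasible* if no two of its links conflict. The *interference degree* $\chi$ is the largest size of a feasible schedule contained in one conflict set. It is at most $2$ under node-exclusive interference and at most $5$ in unit-disk conflict graphs, however large $\Delta$ is.

Each link has an activation probability $p_i\in(0,1)$. When link $i$ *makes a decision*, it is set active with probability $p_i$ if no link of $\mathcal C(i)$ is active. In all other cases it is set inactive. We consider two schedule processes $X_t$.

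* **Slotted system.** In each slot, an independent copy of a random feasible schedule $\mathbf m$ is drawn, and the links in it make decisions. We assume $r_i=\Pr(i\in\mathbf m)>0$ for all $i$. The transition matrix is $P$.
* **Idealized system.** Link $i$ makes decisions at the times of its own Poisson process of rate $r_i$. The generator is $-H$.

Both are irreducible and reversible with respect to $\pi(x)\propto\prod_{i\in x}p_i/(1-p_i)$ on the feasible schedules [1], [3]. Inner products and norms are those of $L^2(\pi)$, and $\preceq$ is the order of quadratic forms. The operators $H^{-1}$ and $(I-P)^{-1}$ act on functions of mean zero.

Fix a link $\ell$, and put $s(x)=\mathbf 1\{\ell\in x\}$ and $\mu=\pi(s)$. For a function $g$, write
$$[g]_t=g(X_{t-1})\ \ \text{(slotted)},\qquad [g]_t=\int_{t-1}^t g(X_{t'})\,dt'\ \ \text{(idealized)}.$$
The service offered to $\ell$ in slot $t$ is $S_t=[s]_t$. Thus an active link has unit rate in both systems; the time spent on the control phase is the separate cost quantified in [3]. As in [4], links contend even when their queues are empty.

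The arrivals $A_t$ are i.i.d. Bernoulli$(\lambda)$ with $\lambda<\mu$, independent of the schedules, and $q_t=(q_{t-1}+A_t-S_t)^+$. By Loynes' formula [17] and reversibility, the stationary queue length has the law of
$$\sup_{n\ge0}\sum_{t=1}^n(A_t-S_t),\qquad X_0\sim\pi. \tag{1}$$
We denote its mean by $Q(\lambda)$ in the slotted system and by $Q^\circ(\lambda)$ in the idealized system. Both are nondecreasing in $\lambda$.

## III. The Basic Comparison

For $m\subseteq E$, let $\Pi_m$ be conditional expectation under $\pi$ given the states of the links outside $m$, and let $\Pi_i=\Pi_{\{i\}}$. These are orthogonal projections.

**Lemma 1.** *We have $P=\mathbb E\,\Pi_{\mathbf m}$ and $H=\sum_ir_i(I-\Pi_i)$. Moreover, $P\succeq0$ and $I-P\preceq H$.*

*Proof.* Let $m$ be feasible. Given the states outside $m$, the links of $m$ are independent under $\pi$, each with the law produced by a decision. This gives the two formulas, and hence $P\succeq0$. It also shows that the $\Pi_i$, $i\in m$, commute and have product $\Pi_m$. Therefore $I-\Pi_m\preceq\sum_{i\in m}(I-\Pi_i)$, and we take expectations. ∎

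Define the *covariance index* $\eta$ of $\mathbf m$ as the least number $\eta\ge1$ such that
$$\operatorname{Var}\Big(\sum_{i\in\mathbf m}c_i\Big)\le\eta\sum_{i\in E}r_ic_i^2\qquad\text{for all }c\in\mathbb R^E. \tag{2}$$
It does not involve the activation probabilities.

**Proposition 1.** *For every law of the decision schedule, $P\preceq(I+H/\eta)^{-1}$.*

As in the detectability lemma [11], we bound the energy of an updated function by the norm lost in the update. Here the bound comes from the randomness of $\mathbf m$.

*Proof.* Let $\xi_i=\mathbf 1\{i\in\mathbf m\}-r_i$. For a real function $Z$ of $\mathbf m$, put $c_i=\mathbb E[\xi_iZ]/r_i$ and $T=\sum_ir_ic_i^2$. By (2),
$$T=\operatorname{Cov}\Big(\sum_ic_i\xi_i,\,Z\Big)\le\sqrt{\eta T\operatorname{Var}Z}.$$
Hence
$$\sum_i\frac{(\mathbb E[\xi_iZ])^2}{r_i}\le\eta\operatorname{Var}Z. \tag{3}$$

Fix a function $f$, and put $F=\Pi_{\mathbf m}f$ and $g=\mathbb EF=Pf$. Whenever $i\in\mathbf m$, we have $(I-\Pi_i)F=0$. Therefore
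$$(I-\Pi_i)\,\mathbb E[\xi_iF]=-r_i(I-\Pi_i)g.$$
Apply (3) to $Z=F(x)$ and average over $x\sim\pi$. This gives
$$\langle g,Hg\rangle=\sum_ir_i\|(I-\Pi_i)g\|^2\le\sum_i\frac{\|\mathbb E[\xi_iF]\|^2}{r_i}\le\eta\big(\mathbb E\|F\|^2-\|g\|^2\big).$$
Since $\Pi_{\mathbf m}$ is an orthogonal projection, $\mathbb E\|F\|^2=\langle f,g\rangle$. With $R=I+H/\eta$, we have thus shown that $\langle g,Rg\rangle\le\langle f,g\rangle$. By Cauchy–Schwarz,
$$\langle f,g\rangle^2\le\langle f,R^{-1}f\rangle\langle g,Rg\rangle\le\langle f,R^{-1}f\rangle\langle f,g\rangle.$$
So $\langle f,Pf\rangle\le\langle f,R^{-1}f\rangle$. ∎

The *slowdown factor* $\kappa$ is the least number $\kappa\ge1$ with $P\preceq(I+H/\kappa)^{-1}$. Proposition 1 says that $\kappa\le\eta$. Inverting $H(\kappa I+H)^{-1}\preceq I-P\preceq H$ gives
$$H^{-1}\ \preceq\ (I-P)^{-1}\ \preceq\ I+\kappa H^{-1}. \tag{4}$$
This compares all the eigenvalues of the two chains, and in particular their relaxation times.

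It can help to ignore some of the decisions.

**Lemma 2.** *Let $\mathbf m'\subseteq\mathbf m$ be a random subset with covariance index $\eta'$ and marginals $r_i'>0$, and let $H'=\sum_ir_i'(I-\Pi_i)$. Then $P\preceq(I+H'/\eta')^{-1}$. In particular, $\kappa\le\eta'\max_i r_i/r_i'$.*

*Proof.* We have $\Pi_{\mathbf m}\preceq\Pi_{\mathbf m'}$. Take expectations and apply Proposition 1 to $\mathbf m'$. The last claim follows because inversion reverses the order of positive definite operators. ∎

## IV. Distributed Decision Schedules: Q-CSMA

Two link-based control phases are given in [3].

* **Window rule.** Each link draws an independent backoff $T_i$, uniform on $\{0,\dots,W-1\}$, where $W\ge2$. It sends an INTENT message in mini-slot $T_i$ unless a conflicting link has sent one earlier, collided or not. It joins $\mathbf m$ if it sends and no conflicting link sends in the same mini-slot.
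* **One-mini-slot rule** ([3, Remark 2]). Each link sends independently with probability $a_i\in(0,1)$. It joins $\mathbf m$ if it sends and no conflicting link does.

We treat the second rule first, and then find it inside the first.

**Lemma 3.** *Under the one-mini-slot rule, $\eta\le1+\frac54\omega$, where*
$$\omega=\min\Big\{2\chi,\ \max_k\sum_{j\in\mathcal C(k)}a_j\Big\}.$$

*Proof.* Put $b_k=-\log(1-a_k)$ and $b(U)=\sum_{k\in U}b_k$, so that $r_i=a_ie^{-b(\mathcal C(i))}$. We first claim that for every link $k$ and every $U\subseteq E$,
$$\sum_{j\in\mathcal C(k)\setminus U}a_j\,e^{-b(\mathcal C(j)\setminus U)/2}\le\omega. \tag{5}$$
Only the bound $2\chi$ needs proof. Run the same rule on $E\setminus U$ with sending probabilities $1-e^{-b_j/2}\ge a_j/2$. Link $j$ is then selected with probability at least half of its term in (5). At most $\chi$ links of $\mathcal C(k)$ are selected, which proves the claim.

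Let $M_{ij}=|\mathbb E\,\xi_i\xi_j|/\sqrt{r_ir_j}$. It suffices to bound the spectral radius of $M$, which is at most the largest row sum of the similar matrix $\tilde M_{ij}=M_{ij}\sqrt{a_j/a_i}$. Fix $i$ and put $B=b(\mathcal C(i))$. The diagonal entry is at most $1$. If $B=0$, the rest of the row vanishes, so assume $B>0$.

If $j\in\mathcal C(i)$, then $\mathbb E\,\xi_i\xi_j=-r_ir_j$, so $\tilde M_{ij}=e^{-B/2}a_je^{-b(\mathcal C(j))/2}$. By (5) with $U=\emptyset$, these entries sum to at most $\omega e^{-B/2}$.

If $j\notin\mathcal C(i)\cup\{i\}$, put $c_j=b(\mathcal C(i)\cap\mathcal C(j))\in[0,B]$. Then $\Pr(i,j\in\mathbf m)=r_ir_je^{c_j}$. By convexity of $\sinh$ on $[0,\infty)$,
$$\tilde M_{ij}=a_je^{-b(\mathcal C(j)\setminus\mathcal C(i))/2}\cdot2e^{-B/2}\sinh\frac{c_j}2\le a_je^{-b(\mathcal C(j)\setminus\mathcal C(i))/2}\cdot\frac{c_j}B(1-e^{-B}).$$
Expand $c_j$ as a sum over common neighbors $k$. By (5) with $U=\mathcal C(i)$, these entries sum to at most
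$$\frac{1-e^{-B}}B\sum_{k\in\mathcal C(i)}b_k\sum_{j\in\mathcal C(k)\setminus\mathcal C(i)}a_je^{-b(\mathcal C(j)\setminus\mathcal C(i))/2}\le\omega(1-e^{-B}).$$
Finally, $e^{-B/2}+1-e^{-B}\le5/4$. ∎

Let $H_1=\sum_i(I-\Pi_i)$, so that $H\preceq H_1$. Single-site Glauber dynamics has transition matrix $I-H_1/|E|$.

**Proposition 2.** *The following hold for every conflict graph and all activation probabilities.*

*(a) Under the one-mini-slot rule, $\kappa\le1+5\chi/2$. If $\sum_{j\in\mathcal C(k)}a_j\le1$ for all $k$, then $\kappa\le9/4$.*

*(b) Under the window rule, $\kappa\le\min\{W(1+5\chi/2),\ 9(\Delta+1)\}$.*

*(c) Under the window rule with $W\ge\Delta+1$, we have $P\preceq\big(I+\frac{H_1}{9(\Delta+1)}\big)^{-1}$.*

*Proof.* Part (a) follows from Proposition 1 and Lemma 3.

For the window rule, fix $1\le k<W$ and let
$$\mathbf m'=\{i:\ T_i<k\le T_j\text{ for all }j\in\mathcal C(i)\}.$$
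Then $\mathbf m'\subseteq\mathbf m$, and $\mathbf m'$ follows the one-mini-slot rule with all $a_i$ equal to $a=k/W$.

First take $k=1$. A link cannot join $\mathbf m$ if a conflicting link has backoff $0$. Hence $r_i\le(1-1/W)^{|\mathcal C(i)|}=Wr_i'$. Lemmas 2 and 3 give
$$\kappa\le\min\{W(1+5\chi/2),\ W+5\Delta/4\}.$$
This proves the first bound in (b), and also the second when $W\le\Delta+1$.

If $W\ge\Delta+1$, take $k=\lfloor W/(\Delta+1)\rfloor$. Then $\frac1{2(\Delta+1)}\le a\le\frac1{\Delta+1}$, so $r_i'\ge a(1-a)^\Delta\ge a/e$. Also $\eta'\le1+5a\Delta/4$. Since
$$\frac{e\eta'}a\le\frac{13e}4(\Delta+1)\le9(\Delta+1),$$
Lemma 2 gives (c), and with it the rest of (b). ∎

**Remark 1.** Proposition 1 and Lemma 2 use only that the $\Pi_m$ are conditional expectations. They therefore hold for every distribution on a finite product space and every random update set. In particular, LubyGlauber [6] updates the local maxima of i.i.d. continuous priorities, and these contain a one-mini-slot schedule with $a=1/(\Delta+1)$. So for any Markov random field on $n$ sites with finitely many spins and maximum degree $\Delta$, its relaxation time is at most $1+9(\Delta+1)t_{\rm G}/n$, where $t_{\rm G}$ is the relaxation time of Glauber dynamics.

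## V. Delay Performance

Let $L$ denote either $I-P$ or $H$, and let $Q_L$ be the corresponding mean queue length. For a function $u$, put
$$D_t(u)=u(X_t)-u(X_{t-1})+[Lu]_t.$$
When $X_0\sim\pi$, these are bounded stationary martingale differences, with
$$\mathbb ED_t(u)^2=\begin{cases}2\langle u,Lu\rangle-\|Lu\|^2&\text{(slotted)},\\ 2\langle u,Lu\rangle&\text{(idealized)}.\end{cases} \tag{6}$$

### A. Mean Queue Length

The relaxation time can greatly overestimate a queue, because a slow mode may be harmless to a link that is served fast enough on both sides of it. We need a quantity that depends on the load and is monotone in $L$. For $0\le z<\mu$, define
$$\Phi_L(z)=\max_{u\ge0}\big\{2\langle u,z-s\rangle-\langle u,Lu\rangle\big\}. \tag{7}$$
This is the classical obstacle problem of optimal stopping, with running reward $z-s$.

**Lemma 4.** *The maximum in (7) is attained at some $u_z$, and:*

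*(a) $Lu_z\ge z-s$, with equality where $u_z>0$, and $\Phi_L(z)=\langle u_z,Lu_z\rangle$;*

*(b) $\|Lu_z\|^2\le z$;*

*(c) $\Phi_L(\nu)\ge\Phi_L(z)+2(\nu-z)\pi(u_z)$ and $\Phi_L(\nu)=2\int_0^\nu\pi(u_z)\,dz$ for $0\le\nu<\mu$.*

*Proof.* Write $u=\pi(u)+\bar u$. The objective equals $-2(\mu-z)\pi(u)-2\langle\bar u,s\rangle-\langle\bar u,L\bar u\rangle$. It tends to $-\infty$ as $\|u\|\to\infty$ with $u\ge0$, so a maximizer exists. The first-order conditions give (a).

For (b), let $y=z-Lu_z$, so that $y\le s$ and $\pi(y)=z$. Where $u_z>0$, we have $y=s$. Where $u_z=0$, we have $Lu_z\le0$, because the off-diagonal entries of $L$ are nonpositive. Hence $0\le y\le1$, and $\|Lu_z\|^2=\operatorname{Var}_\pi y\le z$.

For (c), the inequality follows by using $u_z$ as a test function at $\nu$. Thus $2\pi(u_z)$ is a subgradient of the convex function $\Phi_L$. Since $\Phi_L(0)=0$, the integral formula follows. ∎

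We also need a martingale form of Kingman's bound [18]. A proof is given in the Appendix.

**Lemma 5.** *If $(Z_t)$ is a stationary martingale difference sequence with finite variance and $\delta>0$, then*
$$\mathbb E\sup_{n\ge0}\sum_{t=1}^n(Z_t-\delta)\le\frac{8\,\mathbb EZ_1^2}\delta.$$

**Lemma 6.** *For $0\le\lambda<\nu<\mu$,*
$$(\nu-\lambda)\,Q_L(\lambda)\le17\,\Phi_L(\nu)+9\lambda, \tag{8}$$
$$\Phi_L(\nu)\le\nu^2+2\int_0^\nu Q_L(z)\,dz. \tag{9}$$

*Proof.* Let $\lambda<z<\nu$. By Lemma 4(a), $z-S_t\le[Lu_z]_t$. Since $u_z\ge0$,
$$\sum_{t=1}^n(A_t-S_t)\le u_z(X_0)+\sum_{t=1}^n\big(D_t(u_z)+A_t-\lambda\big)-(z-\lambda)n.$$
By (1), (6), Lemma 4 and Lemma 5,
$$Q_L(\lambda)\le\frac{\Phi_L(\nu)-\Phi_L(z)}{2(\nu-z)}+\frac{8\,(2\Phi_L(z)+\lambda)}{z-\lambda}.$$
Choose $z$ with $\nu-z=(\nu-\lambda)/33$. The terms in $\Phi_L(z)$ cancel, leaving $(\nu-\lambda)Q_L(\lambda)\le\frac{33}2\Phi_L(\nu)+\frac{33}4\lambda$. This proves (8).

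Now let $0\le z<\mu$. Since $\pi(Lu_z)=0>z-\mu$, Lemma 4(a) shows that $u_z$ vanishes somewhere. Let $\tau$ be the hitting time of $\{u_z=0\}$. Before $\tau$ we have $Lu_z=z-s$. By optional stopping, $\pi(u_z)$ equals $\mathbb E\sum_{t=1}^\tau(z-S_t)$ in the slotted system and $\mathbb E\int_0^\tau(z-s(X_t))\,dt$ in the idealized system. Rounding $\tau$ down decreases the integral by at most $z$. In both cases, therefore,
$$\pi(u_z)\le z+\mathbb E\sup_{n\ge0}\sum_{t=1}^n(z-S_t)\le z+Q_L(z).$$
The last step is Jensen's inequality over the arrivals in (1). Integrating and using Lemma 4(c) gives (9). ∎

We can now prove the main result.

**Proposition 3.** *For every conflict graph, every law of the decision schedule, all fixed activation probabilities and all $0\le\lambda<\nu<\mu$,*
$$Q(\lambda)\le\frac{43\kappa}{\nu-\lambda}\int_0^\nu\big(1+Q^\circ(z)\big)dz,\qquad Q^\circ(\lambda)\le\frac{34}{\nu-\lambda}\int_0^\nu\big(1+Q(z)\big)dz.$$
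*In particular, if $\epsilon>0$ and $(1+\epsilon)\lambda<\mu$, then*
$$Q(\lambda)\le43\kappa\,(1+\epsilon^{-1})\big(1+Q^\circ((1+\epsilon)\lambda)\big),$$
$$Q^\circ(\lambda)\le34\,(1+\epsilon^{-1})\big(1+Q((1+\epsilon)\lambda)\big).$$

*Proof.* We claim that
$$\Phi_H(\nu)\le\Phi_{I-P}(\nu)\le\nu+\kappa\,\Phi_H(\nu). \tag{10}$$
The first inequality holds because $I-P\preceq H$. For the second, let $u$ be the maximizer for $\Phi_H(\nu)$. For any $g\ge0$, Lemma 4 and (4) give
$$\begin{aligned}2\langle g,\nu-s\rangle-\langle g,(I-P)g\rangle&\le2\langle g,Hu\rangle-\langle g,(I-P)g\rangle\\&\le\langle Hu,(I-P)^{-1}Hu\rangle\\&\le\|Hu\|^2+\kappa\langle u,Hu\rangle\le\nu+\kappa\,\Phi_H(\nu).\end{aligned}$$
Combining (8), (9) and (10),
$$(\nu-\lambda)Q(\lambda)\le26\nu+17\kappa\nu^2+34\kappa\int_0^\nu Q^\circ,\qquad(\nu-\lambda)Q^\circ(\lambda)\le9\nu+17\nu^2+34\int_0^\nu Q.$$
The first two bounds follow since $\nu\le1\le\kappa$. For the last two, take $\nu=(1+\epsilon)\lambda$ and use monotonicity. The case $\lambda=0$ is trivial. ∎

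### B. Heavy Traffic

In heavy traffic no change of load is needed. Let $f=\mu-s$, so that $\|f\|^2=\mu(1-\mu)$.

**Proposition 4.** *As $\lambda\uparrow\mu$,*
$$(\mu-\lambda)Q(\lambda)\to K:=\langle f,(I-P)^{-1}f\rangle,\qquad(\mu-\lambda)Q^\circ(\lambda)\to K^\circ:=\langle f,H^{-1}f\rangle+\tfrac12\|f\|^2.$$
*These constants satisfy $\frac23K^\circ\le K\le\max\{2,\kappa\}K^\circ$.*

*Proof.* The limits follow from a standard drift argument. Put $\delta=\mu-\lambda$, $h=L^{-1}f$ and $Z_t=D_t(h)+A_t-\lambda$. Then
$$A_t-S_t=Z_t-\delta+h(X_{t-1})-h(X_t).$$
By Loynes' formula, the stationary solution of $w_t=(w_{t-1}+Z_t-\delta)^+$ differs from the stationary $q_t$ by at most $2\max|h|$. In particular it is integrable, by (8).

Let $U_t=w_t-(w_{t-1}+Z_t-\delta)\ge0$. It has mean $\delta$ and is bounded uniformly in $\lambda$, so $\mathbb EU_t^2=O(\delta)$. Also $w_t^2+U_t^2=(w_{t-1}+Z_t-\delta)^2$. Thus $w_t^2-w_{t-1}^2$ is integrable, and by stationarity it has mean zero. Hence
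$$2\delta\,\mathbb Ew_t=\mathbb EZ_t^2+\delta^2-\mathbb EU_t^2,$$
and (6) gives both limits.

By (4) and $P\succeq0$,
$$\max\{\|f\|^2,\langle f,H^{-1}f\rangle\}\le K\le\|f\|^2+\kappa\langle f,H^{-1}f\rangle.$$
This gives the comparison. ∎

Since $\nu-s\le f$, we have $\Phi_{I-P}(\nu)\le K$. Letting $\nu\uparrow\mu$ in (8), we obtain at every load
$$Q(\lambda)\le\frac{17K+9\lambda}{\mu-\lambda}. \tag{11}$$

**Remark 2.** Power-law bounds transfer with no change of load or exponent. Suppose that $1+Q^\circ(\lambda)\le B(1-\lambda/\mu)^{-\gamma}$ for all $\lambda<\mu$, where $\gamma\ge1$. Then $Q(\lambda)\le C_\gamma\kappa B(1-\lambda/\mu)^{-\gamma}$. For $\gamma>1$, Proposition 3 with $\nu=(\lambda+\mu)/2$ gives $C_\gamma=43\cdot2^\gamma/(\gamma-1)$. For $\gamma=1$ we have $K^\circ\le\mu B$, and (11) gives $C_1=43$.

### C. Tail Probabilities

Fix $0<\lambda<\mu$ and let $\varphi(v)=1-\lambda+\lambda e^v$. Consider
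$$\Lambda(v)=\lim_{n\to\infty}\frac1n\log\mathbb E\exp\Big(v\sum_{t=1}^n(A_t-S_t)\Big).$$
Let functions act by multiplication. In the slotted system, $\Lambda(v)$ is the logarithm of the spectral radius of $\varphi(v)e^{-vs}P$. In the idealized system, it is the largest eigenvalue of $\log\varphi(v)-vs-H$.

In both cases $\Lambda$ is smooth and convex, with $\Lambda(0)=0$ and $\Lambda'(0)<0$. It tends to infinity with $v$, because the chain can remain in the empty schedule. So it has a unique positive root. By the Glynn–Whitt theorem [19], this root equals $-\lim_{y\to\infty}y^{-1}\log\Pr(q>y)$ for the stationary queue. We call it $\theta$ in the slotted system and $\theta^\circ$ in the idealized system.

**Proposition 5.** *At every load $0<\lambda<\mu$, we have $e^\theta-1\ge\theta^\circ/\max\{2,\kappa\}$.*

*Proof.* Put $G^\circ=\log\varphi(\theta^\circ)-\theta^\circ s$, so that $G^\circ\preceq H$. Define $\vartheta$ by $e^\vartheta-1=\theta^\circ/\max\{2,\kappa\}$, and put $G=\varphi(\vartheta)e^{-\vartheta s}-1$. Then $G=\lambda(e^\vartheta-1)$ on $\{s=0\}$, and $G=-(1-\lambda)e^{-\vartheta}(e^\vartheta-1)$ on $\{s=1\}$.

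The function $\psi(v)=e^v/\varphi(v)$ is increasing with $\psi(0)=1$, so $J=\int_0^{\theta^\circ}\psi\ge\theta^\circ$. On $\{s=0\}$ we have $G^\circ=\lambda J$. On $\{s=1\}$, Chebyshev's integral inequality gives
$$\frac{-G^\circ}{1-\lambda}=\int_0^{\theta^\circ}e^{-v}\psi(v)\,dv\le J\,\frac{1-e^{-\theta^\circ}}{\theta^\circ}\le\frac J{1+\theta^\circ/2}\le Je^{-\vartheta}.$$
Therefore
$$G\preceq\frac{e^\vartheta-1}J\,G^\circ\preceq\frac{e^\vartheta-1}J\,H\preceq\frac H\kappa.$$
Since $I+G$ is positive definite, $0\preceq P\preceq(I+H/\kappa)^{-1}\preceq(I+G)^{-1}$. So $(I+G)P$ has spectral radius at most $1$, which means that $\vartheta\le\theta$. ∎

## VI. Examples

### A. Networks Below the Uniqueness Threshold

Any spectral gap bound for single-site dynamics now gives a queue length bound for Q-CSMA. We illustrate this with a result of Chen, Feng, Yin and Zhang.

**Theorem 1** ([20]). *For each $\delta\in(0,1)$ there is a constant $C(\delta)$ with the following property. If $\Delta\ge3$ and all links have a common fugacity*
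$$\frac p{1-p}\le(1-\delta)\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta},$$
*then Glauber dynamics has spectral gap at least $1/(C(\delta)|E|)$.*

Under these hypotheses, Proposition 2(c) shows that Q-CSMA with $W\ge\Delta+1$ has relaxation time at most $t_*=1+9(\Delta+1)C(\delta)$. Then $K\le\mu t_*$, and (11) gives
$$Q(\lambda)\le\frac{26\,t_*}{1-\lambda/\mu}.$$
This bound is independent of the number of links and linear in $\Delta$.

### B. A Complete Bipartite Network

Take $n$ left links and $n$ right links, with conflicts exactly between opposite sides. Let all $p_i=1/2$, and suppose that all $r_i$ equal $r$. The feasible schedules form two $n$-cubes joined at $\emptyset$, and $\pi$ is uniform on these $N=2^{n+1}-1$ states.

**Proposition 6.** *In this network,*
$$\frac K{K^\circ}\ge\frac{nr}{16\Pr(\mathbf m\ne\emptyset)}.$$
*Under the window rule with $W=2n$, we have $K/K^\circ\ge\Delta/80$.*

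*Proof.* Let $g$ equal $1$ on nonempty left schedules, $-1$ on nonempty right schedules, and $0$ at $\emptyset$. The slotted chain can change sides only through $\emptyset$, so $\langle g,(I-P)g\rangle\le\Pr(\mathbf m\ne\emptyset)/N$. Also $|\langle f,g\rangle|=\mu\ge1/4$. By Cauchy–Schwarz, $K\ge N/(16\Pr(\mathbf m\ne\emptyset))$.

Next let $h$ be any function. On one cube with the uniform measure, let $\hat h_S$ be its Walsh coefficients and let $\mathcal E=\sum_S|S|\hat h_S^2$. By Cauchy–Schwarz,
$$(h(\emptyset)-\hat h_\emptyset)^2\le\mathcal E\sum_{S\ne\emptyset}\frac1{|S|}\le\frac{2^{n+2}}{n+1}\,\mathcal E.$$
So the mean of $(h-h(\emptyset))^2$ on the cube is at most $c_n\mathcal E$, where $c_n=1+2^{n+2}/(n+1)$. Adding the two cubes with weights $2^n/N$ gives $\operatorname{Var}_\pi h\le c_n\langle h,H_1h\rangle$. Hence $K^\circ\le c_n/(4r)+1/8\le N/(nr)$, and the first claim follows.

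For $W=2n$, let $y=(1-\frac1{2n})^n\in[\frac12,e^{-1/2}]$. With probability $y(1-y)\ge1/5$, some left link and no right link has backoff $0$. In that case $\mathbf m$ is the whole left side. Thus $r\ge1/5$, while $\Delta=n$. ∎

By Proposition 4, this example has $\kappa\ge n/80$ once $n>160$. It also has $\eta\le n$, because $|\mathbf m|\le n$. So the bounds $\kappa\le\eta$ and $\kappa\le9(\Delta+1)$ are both sharp up to constant factors.

**Remark 3.** The decision rates alone do not determine the delay. In this network, choosing one link uniformly gives $r=1/(2n)$ and $\eta=1$, so $K\le2K^\circ$. Choosing each whole side with probability $1/(2n)$, and no link otherwise, gives the same $r$ but $K\ge nK^\circ/32$.

## VII. Conclusion

With fixed activation probabilities, the delay caused by time slots is controlled by the covariance of the decision schedule. For a fixed window and bounded interference degree, the slowdown factor of Q-CSMA is bounded independently of the size, density and fugacities of the network. For the one-mini-slot rule with sending probabilities summing to at most one in each conflict set, it is at most $9/4$ on every graph.

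We have not determined whether the increase of load in Proposition 3 can be removed, or the best dependence on $W$ when $\chi$ is bounded. Queue-dependent activation probabilities would need a further argument, since the schedules then no longer form a reversible chain independent of the arrivals.

## Appendix: Proof of Lemma 5

Let $M_n=\sum_{t\le n}Z_t$, $\beta=\delta/2$ and $Y_n=M_n-\beta n$. Fix an integer $N\ge1$. Define stopping times by $\tau_0=0$ and
$$\tau_{k+1}=\min\big\{N,\ \inf\{n>\tau_k:Y_n\le Y_{\tau_k}\}\big\},$$
and put $h_k=\max_{\tau_k\le n\le\tau_{k+1}}(M_n-M_{\tau_k})$. By Doob's inequality and orthogonality of martingale increments,
$$\sum_k\mathbb Eh_k^2\le4\sum_k\mathbb E(M_{\tau_{k+1}}-M_{\tau_k})^2=4N\,\mathbb EZ_1^2.$$

For $0\le t<N$, let $R_t=\max_{t\le n<N}\big(M_n-M_t-\delta(n-t)\big)$. Suppose that $R_t>0$. The maximum is then attained at some $n>t$, and we choose $k$ with $\tau_k\le n<\tau_{k+1}$. The minimum of $Y$ on $[0,\tau_{k+1})$ is $Y_{\tau_k}$, so
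$$0<R_t=Y_n-Y_t-\beta(n-t)\le Y_n-Y_{\tau_k}-\beta(n-t).$$
It follows that $n>\tau_k$, and
$$R_t\le h_k-\beta(n-\tau_k)-\beta(n-t)\le h_k-\beta(|t-\tau_k|+1).$$
Summing over $t$,
$$\sum_{t<N}R_t\le\sum_k2\sum_{j\ge1}(h_k-\beta j)^+\le\frac1\beta\sum_kh_k^2.$$
Hence $N^{-1}\sum_{t<N}\mathbb ER_t\le8\,\mathbb EZ_1^2/\delta$. By stationarity, $\mathbb ER_t=\mathbb E\max_{0\le n<N-t}(M_n-\delta n)$. By monotone convergence, these averages tend to $\mathbb E\sup_n(M_n-\delta n)$ as $N\to\infty$. ∎
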